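# The small ball remainder limits the uniform rate of nearest neighbour regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniform error of kNN regression when the small ball probabilities of a functional covariate follow a Lipschitz, regularly varying function of index $\alpha$, with relative remainder $O(\varepsilon^a)$. For a $b$-Hölder regression, we bound the error by the two usual terms plus a third, proportional to the remainder and to the jump of the kernel. For every $\alpha>2$ we construct a random curve in $L^2[0,1]$ for which the third term is attained, even by a constant regression. For this curve, with binary responses and $b\le\alpha$, consider all estimates that use only the responses sorted by distance to the point of interest. Their best uniform rate is $(\log n/n)^{t/(2t+\alpha)}$ with $t=\min(a,b)$, and none is uniformly consistent when $a=0$. Lipschitz kernels without a jump achieve $t=b$ for every $a$.

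*Keywords:* Functional data; kNN regression; Small ball probabilities; Uniform consistency; Lower bounds

## 1. Introduction

In nonparametric regression on a functional variable $\mathbf X$, the small ball probability $\varphi_\chi(\varepsilon)=P(d(\chi,\mathbf X)\le\varepsilon)$ plays the role of the design density (see Ferraty and Vieu (2006)). Rates of convergence are usually read from its order of magnitude $\phi(\varepsilon)$. For the kNN estimate, Kudraszow and Vieu (2013) obtained the uniform rate
$$\phi^{-1}(k/n)^b+\sqrt{\psi_S(\log n/n)/k}\tag{1.1}$$
on a set $S$ with Kolmogorov entropy $\psi_S$. The exponent $b$ appears twice in their hypotheses. It is the Hölder exponent of the regression, and it is also the order of the remainder in
$$\varphi_\chi(\varepsilon)=\phi(\varepsilon)\{f(\chi)+O(\varepsilon^b)\}.$$
The second requirement enters their proof when the random bandwidth is enclosed between two deterministic ones.

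One would expect this requirement to be removable. Nothing like it is needed when balls have finite Vapnik–Chervonenkis (VC) dimension, as in Euclidean space (see Kpotufe (2011), Jiang (2019), Portier (2021) and Bettinger et al. (2025)). In the functional literature it is common to assume only two-sided bounds $c\phi\le\varphi_\chi\le C\phi$ (see for instance Ferraty et al. (2010) and, recently, Bouka (2026)).

We give the remainder its own exponent $a$ and determine its effect. It has none for Lipschitz kernels without a jump (Theorem 1). For kernels with a jump, which include the ordinary kNN average, it contributes a term $\phi^{-1}(k/n)^a$ that cannot be improved in general. Our main result (Theorem 2) shows, on a design in Hilbert space of any dimension $\alpha>2$, that no function of the ordered responses avoids the resulting loss of rate. This covers rank weights, bagging, local medians and local choices of $k$ based on those responses.

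Some related obstructions are known. The link between boundary mass and uniform convergence goes back to Billingsley and Topsøe (1967). Huang et al. (2018) showed that bounded doubling dimension does not bound the VC dimension of balls. Nearest neighbour rules can also be inconsistent in integrated risk for discontinuous or unbounded regressions (see Cérou and Guyader (2006) and Györfi et al. (2026)). Here the regression is bounded and Hölder, and the kNN average has the usual rate at each fixed point. We know of no earlier lower bound involving the small ball remainder.

## 2. Nearest neighbour estimates

### 2.1. Notation

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y)$, valued in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a separable semi-metric space. Let $S\subset\mathcal F$, and write $B(\chi,\varepsilon)$ for a closed ball.

The letters $c,C$ denote positive constants whose values may vary. A statement holds *with high probability* (w.h.p.) if it holds outside an event of probability $O(n^{-2})$. Such statements give rates of almost complete convergence.

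### 2.2. Kernel estimates and rank rules

Put $m(\chi)=E[Y\mid\mathbf X=\chi]$ and $e=Y-m(\mathbf X)$. Let $H_k(\chi)$ be the $k$th smallest of the distances $d(\chi,\mathbf X_i)$. The kNN kernel estimate is
$$\widehat m_k(\chi)=\frac{\sum_iK(d(\chi,\mathbf X_i)/H_k(\chi))\,Y_i}{\sum_iK(d(\chi,\mathbf X_i)/H_k(\chi))}.\tag{2.1}$$

Call $\chi$ *tie-free* if the $n$ distances are distinct. In that case let $Y_{(1)}(\chi),\dots,Y_{(n)}(\chi)$ be the responses in order of increasing distance. A *rank rule* is an estimate
$$\widehat m_T(\chi)=T\big(Y_{(1)}(\chi),\dots,Y_{(n)}(\chi)\big),$$
where $T$ is any measurable function. It may depend on $n$ and on the law of $\mathbf X$, but not on $\chi$. Examples are (2.1) with the box kernel $1_{[0,1]}$, the rank-weighted averages of Stone (1977) and Samworth (2012), and averages with $k$ selected as in Balsubramani et al. (2019).

Our lower bounds concern
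$$\mathcal E(\widehat m,m)=\sup\{|\widehat m(\chi)-m(\chi)|:\ \chi\in S\text{ tie-free}\},$$
so they hold under every convention for breaking ties. For continuous $m$ and the estimates above, the supremum may be restricted to a countable dense subset of $S$, and is therefore measurable.

## 3. Uniform rates

### 3.1. Hypotheses

**(A1)** There are $a\ge0$, $\varepsilon_0>0$ and functions $\phi,f$ such that, for all $\chi\in S$ and $0<\varepsilon\le\varepsilon_0$,
$$c\phi(\varepsilon)\le\varphi_\chi(\varepsilon)\le C\phi(\varepsilon),\qquad|\varphi_\chi(\varepsilon)/\phi(\varepsilon)-f(\chi)|\le C\varepsilon^a.$$

**(A2)** On $[0,\varepsilon_0]$, $\phi$ is strictly increasing and Lipschitz, with $\phi(0)=0$. It is regularly varying at $0$ with index $\alpha\ge1$.

**(A3)** For some $b>0$, almost surely, $|m(\chi)-m(\mathbf X)|\le Cd(\chi,\mathbf X)^b$ for all $\chi\in S$.

**(A4)** $E[\exp(c|e|)\mid\mathbf X]\le C$.

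**(A5)** $K$ is nonnegative, nonincreasing and Lipschitz on $[0,1]$, vanishes on $(1,\infty)$, and satisfies $K(0)>0$.

**Remark 1.** For $a=0$, (A1) reduces to the two-sided bounds. No entropy hypothesis is needed, since (A1) and (A2) imply $\psi_S(\varepsilon)=O(\log(1/\varepsilon))$. The finite-dimensional character of such conditions was noted by Azaïs and Fort (2013).

### 3.2. Main results

Put $h_k=\phi^{-1}(k/n)$ and $r_n(t)=(\log n/n)^{t/(2t+\alpha)}$. We begin with the upper bound, which follows from a standard covering argument.

**Theorem 1.** *Under (A1)–(A5) there are $\kappa,C>0$ such that, w.h.p., for all $\kappa\log n\le k\le n/\kappa$,*
$$\sup_{\chi\in S}|\widehat m_k(\chi)-m(\chi)|\le C\Big(h_k^b+\sqrt{\frac{\log n}{k}}+K(1)\,h_k^a\Big).$$

For the lower bounds, $d$ is the $L^2[0,1]$ distance and $\mathcal X$ is the support of $\mathbf X$. Let $\mathcal M_b$ be the class of functions $m:\mathcal X\to[1/4,3/4]$ such that $|m(\chi)-m(\chi')|\le d(\chi,\chi')^b$. Under $P_m$, the response is Bernoulli with conditional mean $m(\mathbf X)$.

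**Theorem 2.** *Let $\alpha>2$ and $a\ge0$. There are a random curve $\mathbf X$ with compact support $\mathcal X\subset L^2[0,1]$, and a set $S\subset\mathcal X$ with $\mathcal X\setminus S$ countable and $P(\mathbf X\in S)=1$, such that the following hold for every $0<b\le\alpha$.*

*(i) Conditions (A1) and (A2) hold with $\phi(\varepsilon)=2\varepsilon^\alpha$ and $f\equiv1$. The function $\varphi_\chi$ is continuous for every $\chi\in S$.*

*(ii) Let $K$ satisfy (A5) with $K(1)>0$. There are $c,\kappa>0$ such that, for each $m\in\mathcal M_b$, w.h.p.,*
$$\mathcal E(\widehat m_k,m)\ge c\Big(h_k^a+\sqrt{\frac{\log n}{k}}\Big)\quad\text{for all }\kappa\log n\le k\le n/\kappa.$$

*(iii) There is $c>0$ such that, for all large $n$ and every rank rule,*
$$\sup_{m\in\mathcal M_b}P_m\big(\mathcal E(\widehat m_T,m)\ge c\,r_n(a\wedge b)\big)\ge1/3.$$

Taking $k\asymp r_n(t)^{-2}\log n$ in Theorem 1, with $t=a\wedge b$ or $t=b$, gives the matching upper bounds.

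**Corollary 3.** *In the setting of Theorem 2, the minimax uniform rate of rank rules over $\mathcal M_b$ is $r_n(a\wedge b)$. If $a>0$, the ordinary kNN average attains it. If $a=0$, no sequence of rank rules is uniformly consistent over $\mathcal M_b$. For every $a\ge0$, estimate (2.1) attains $r_n(b)$ when $K$ satisfies (A5) and $K(1)=0$.*

### 3.3. Comments

*On the rate (1.1).* For $a=b$ and $K(1)>0$, our example satisfies hypotheses (H1)–(H6) of Kudraszow and Vieu (2013) on $S$, with $\psi_S(\log n/n)\asymp\log n$. By (ii), their bound is the exact order of the error for every $m\in\mathcal M_b$. This includes constant functions, for which the estimate has no bias. For $a<b$, the bound (1.1) fails. Thus the exponent they require of the remainder is exactly the right one for kernels with a jump.

*On ranks and distances.* The rate $r_n(b)$ is that of Stone (1982) in dimension $\alpha$. When $a<b$, the triangular kernel beats every rank rule by a power of $n$. Since (ii) holds simultaneously in $k$, no data-driven choice of a global $k$ in the stated range helps a kernel with a jump.

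*On the mechanism.* A remainder of order $h^a$ allows a fraction $h^a$ of the mass of a ball to lie very close to its boundary. In Hilbert space, tiny moves of the centre can put the observations there in any order. We arrange this at every scale, for two interlaced families of spheres.

## 4. Proofs

### 4.1. A general lemma

Let $\mathbb T=\mathbb R/\mathbb Z$, with arc distance $|s-t|\le1/2$, and fix $0<\gamma<1$. Throughout, $\nu$ is a real, finitely supported signed measure on $\mathbb T$ with total mass zero. Put
$$Q_0(\nu)=-\tfrac12\iint|s-t|^\gamma\,d\nu(s)\,d\nu(t),$$
so that $Q_0(\delta_s-\delta_t)=|s-t|^\gamma$. Following Schoenberg (1938), we obtain Hilbert distances from positive quadratic forms in $\nu$.

Integration by parts shows that, for $l\ne0$, the $l$th Fourier coefficient of $-|u|^\gamma/2$ is
$$\lambda_l=\gamma(2\pi|l|)^{-1-\gamma}\int_0^{\pi|l|}x^{\gamma-1}\sin x\,dx.$$
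The integral lies between its values for $|l|=2$ and $|l|=1$, which are both positive. Hence $\lambda_l\asymp|l|^{-1-\gamma}$, and
$$Q_0(\nu)=\sum_{l\ne0}\lambda_l|\widehat\nu(l)|^2=\|g*\nu\|_2^2,\qquad g(x)=\sum_{l\ne0}\sqrt{\lambda_l}\,e^{2\pi ilx}.\tag{4.1}$$

**Lemma 4.** *Let $0<\theta\le1$. For each $j\ge0$, let $\mathcal V_j$ be a finite family of Lipschitz functions with disjoint supports, each support having measure at most $2^{-j}$. Suppose that*
$$\|v\|_\infty\le\theta\,2^{-j\gamma/2},\qquad\|v'\|_\infty\le2^{j-j\gamma/2}\qquad(v\in\mathcal V_j).$$
*Then, with $C$ depending only on $\gamma$,*
$$\sum_j\sum_{v\in\mathcal V_j}\nu(v)^2\le C\theta^{(1-\gamma)/2}Q_0(\nu).$$

**Proof.** Put $\sigma=(3+\gamma)/4$, so that $1+\gamma<2\sigma<2$. Let $w$ be a linear combination of the members of $\mathcal V_j$ whose squared coefficients sum to one. Disjointness gives
$$\|w\|_2^2\le\theta^22^{-j(1+\gamma)},\qquad4^{-j}\|w'\|_2^2\le2^{-j(1+\gamma)}.$$
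By Hölder's inequality,
$$\sum_l(1+4^{-j}l^2)^\sigma|\widehat w(l)|^2\le\|w\|_2^{2-2\sigma}\big(\|w\|_2^2+4^{-j}\|w'\|_2^2\big)^\sigma\le2\theta^{(1-\gamma)/2}2^{-j(1+\gamma)}.$$
Apply the Cauchy–Schwarz inequality to $\nu(w)=\sum_{l\ne0}\widehat w(l)\overline{\widehat\nu(l)}$ and maximize over $w$. This yields
$$\sum_{v\in\mathcal V_j}\nu(v)^2\le2\theta^{(1-\gamma)/2}\sum_{l\ne0}\frac{2^{-j(1+\gamma)}}{(1+4^{-j}l^2)^\sigma}|\widehat\nu(l)|^2.$$
Splitting at $2^j=|l|$ shows that the fraction sums over $j$ to at most $C|l|^{-1-\gamma}$. The result follows from (4.1). □

### 4.2. The design, and proof of Theorem 2(i)

Put $\gamma=2/\alpha$ and $\tau=a/\alpha$, and let $\theta>0$ be small. We perturb $Q_0$ using two families of pairs of functions $(\Phi,\Psi)$. The first creates ties and the second breaks them.

*Staircases.* For $j\ge0$, cut $I_j=(2^{-j-1},2^{-j}]$ into $\lceil2^{j\tau}/\theta\rceil$ equal blocks, and each block into four equal cells. Define continuous nondecreasing functions $R_1,R_2$ on $[0,1]$, equal to $u^\gamma$ at $0$ and at all block endpoints. Within each block, $R_1$ rises linearly on the first cell and $R_2$ on the third, and each is constant on its other three cells. On $I_j$, both satisfy
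$$|R(u)-u^\gamma|\le\theta\,2^{-j(\gamma+\tau)},\qquad|(R(u)-u^\gamma)'|\le8\cdot2^{j(1-\gamma)}.\tag{4.2}$$
An interval on which both functions vary contains a whole cell, and the cells meeting $[u/2,2u]$ have length of order $u^{1+\tau}$. Hence there is $c_*\in(0,1/2)$, depending on $\theta$ and $\tau$, such that for $0<u\le1/2$,
$$R_1\text{ or }R_2\text{ is constant on }[u-c_*u^{1+\tau},\,u+c_*u^{1+\tau}].\tag{4.3}$$
Set $R_q=R_2$ for $q>2$.

*First family.* For $q\ge1$, let $w_q$ be the power of two in $(q^{-2}/16,\,q^{-2}/8]$. Since $2\sum w_q<1$, we may choose *centres* $o_q$ such that the arcs $W_q=\{t:|t-o_q|\le w_q\}$ are disjoint. Let $\Lambda$ equal $1$ on $[0,1/8]$, vanish on $[1/4,\infty)$, and be linear in between. For $2^{-j}\le w_q$, and with $u=|t-o_q|$, put
$$\Phi_{q,j}(t)=2^{-j\gamma/2}\Lambda(2^ju),\qquad\Psi_{q,j}(t)=2^{j\gamma/2}(R_q(u)-u^\gamma)1_{I_j}(u).$$
By (4.2), Lemma 4 applies to the functions $\Psi_{q,j}/8$. It also applies to the $\Phi_{q,j}/8$, with $1$ in place of $\theta$. Therefore
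$$\sum_{q,j}|\nu(\Phi_{q,j})\nu(\Psi_{q,j})|\le C\theta^{(1-\gamma)/4}Q_0(\nu).$$

*Second family.* Consider the continuous piecewise linear functions bounded by $1$ and compactly supported in $\{0<|t-o_q|<w_q\}$. Let $\mathcal P_q$ be a countable, uniformly dense set of them. Let $(q_i,\Psi_i)_{i\ge1}$ list every pair $(q,\Psi)$ with $\Psi\in\mathcal P_q$ infinitely often. Put
$$s_i=o_{q_i}+\eta_i,\qquad\Phi_i(s)=i\eta_i\,\Lambda(|s-s_i|/\eta_i),$$
where the $\eta_i$ are strictly decreasing powers of two. Lemma 4, applied to single functions, gives
$$\nu(\Phi_i)^2\le Ci^2\eta_i^{2-\gamma}Q_0(\nu),\qquad\nu(\Psi_i)^2\le C_iQ_0(\nu),$$
with $C_i$ independent of $\eta_i$. Also, $\Psi_i$ vanishes near $o_{q_i}$. We can thus take $\eta_i<w_{q_i}/2$ so small that, for all $\nu,s,t$,
$$|\nu(\Phi_i)\nu(\Psi_i)|\le\theta2^{-i}Q_0(\nu),\qquad|\Phi_i(s)\Psi_i(t)|\le\theta|s-t|^{\gamma+\tau}.\tag{4.4}$$
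The supports of the $\Phi_i$ are disjoint and contain no centre.

*The random curve.* Summing over both families, define
$$Q(\nu)=Q_0(\nu)-\sum\nu(\Phi)\nu(\Psi).$$
For small $\theta$ we have $|Q-Q_0|\le Q_0/2$. By (4.1), $Q(\nu)=\|L(g*\nu)\|_2^2$ for some bounded invertible operator $L$ on $L^2[0,1]$. With $U$ uniform on $\mathbb T$, set
$$\Gamma(s)=L[g(\cdot-s)],\qquad\mathbf X=\Gamma(U),\qquad S=\Gamma(\mathbb T\setminus\{o_1,o_2,\dots\}).$$
Thus $\mathbf X$ is a linear transform of a randomly shifted periodic template.

Every pair satisfies $\Phi\Psi\equiv0$, so the squared distance is
$$\rho(s,t):=d(\Gamma(s),\Gamma(t))^2=|s-t|^\gamma+\sum\{\Phi(s)\Psi(t)+\Phi(t)\Psi(s)\}.$$
For given $(s,t)$, each family has at most one nonzero product $\Phi(s)\Psi(t)$. In the first family, such a product requires $|s-t|\ge2^{-j-2}$. Hence (4.2) and (4.4) give
$$\big|\rho(s,t)-|s-t|^\gamma\big|\le C\theta|s-t|^{\gamma+\tau},$$
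with $C$ independent of $\theta$. We now fix $\theta$ so small that
$$\tfrac12|s-t|\le d(\Gamma(s),\Gamma(t))^\alpha\le2|s-t|,\qquad\Big|\frac{\varphi_\chi(\varepsilon)}{2\varepsilon^\alpha}-1\Big|\le\frac{\varepsilon^a}{2},\tag{4.5}$$
the latter for all $\chi\in\mathcal X=\Gamma(\mathbb T)$ and all small $\varepsilon$. This proves (A1) and (A2).

To prove continuity, fix $s$ which is not a centre. If $s$ lies in no $W_q$, then $\rho(s,t)=|s-t|^\gamma$. Suppose $s\in W_q$. Apart from countably many points, the circle is a countable union of open arcs on each of which $|t-s|$ and $|t-o_q|$ are positive and affine, and
$$\rho(s,t)=|t-s|^\gamma-\lambda|t-o_q|^\gamma+\text{an affine function of }t$$
for some constant $\lambda$. If this were constant on an arc, differentiating twice would make $|t-s|$ proportional to $|t-o_q|$ there. Both have slope $\pm1$, so they would be equal, forcing $s=o_q$. By analyticity, every level set of $\rho(s,\cdot)$ is therefore countable, and (i) follows. □

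At a centre, the definitions give
$$\rho(o_q,t)=D_q(|t-o_q|),\qquad D_q(u)=\begin{cases}R_q(u),&u\le w_q,\\u^\gamma,&u>w_q.\end{cases}\tag{4.6}$$
The next lemma shows that every way of breaking the resulting ties occurs near that centre.

**Lemma 5.** *Suppose that the numbers $|t_l-o_q|$, $1\le l\le n$, are distinct and differ from $0$ and $w_q$, and that $\rho(o_q,t_1)\le\dots\le\rho(o_q,t_n)$. Then there are points $s$ arbitrarily close to $o_q$, with $\Gamma(s)\in S$, such that $\rho(s,t_1)<\dots<\rho(s,t_n)$.*

**Proof.** Fix $\Psi\in\mathcal P_q$ and $t\ne o_q$, and let $i\to\infty$ through the indices with $(q_i,\Psi_i)=(q,\Psi)$.

Only finitely many pairs supported in $W_q$ have a first member that is nonzero at $t$, and their second members vanish near $o_q$. At most one $\Psi_{q,j}$ is nonzero at $t$, and the corresponding $\Phi_{q,j}$ is constant near $o_q$. Finally, $\Phi_i(s_i)=i\eta_i$, and $\Phi_{i'}(s_i)=0$ for $i'\ne i$. Hence
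$$\rho(s_i,t)=\rho(o_q,t)+i\eta_i\Psi(t)+O(\eta_i),\qquad i\eta_i\to0.\tag{4.7}$$

By (4.6), ties occur only among the $t_l$ in the interior of $W_q$. Choose $\Psi$ so that $\Psi(t_l)$ is strictly increasing in $l$ on those points. Then $s=s_i$ works for all large $i$ in the subsequence. □

### 4.3. Proof of Theorem 1

We use Bernstein's inequality in the following form. Let $\xi$ be a function of $(\mathbf X,Y)$ with $E[\exp(c|\xi|)\mid\mathbf X]\le C$. Consider a deterministic family of at most $n^C$ uniformly bounded functions $w$, and put $p_w=P(w(\mathbf X)\ne0)$. Then w.h.p., for the whole family,
$$\Big|\sum_i\xi_iw(\mathbf X_i)-nE[\xi w(\mathbf X)]\Big|\le C\big(\sqrt{np_w\log n}+\log n\big).\tag{4.8}$$

Let $\eta=n^{-2}$, and let $\mathcal N$ be a maximal $\eta$-separated subset of $S$. The balls of radius $\eta/3$ around its points are disjoint, so $|\mathcal N|\le C/\phi(\eta/3)\le n^C$. Apply (4.8) with $\xi=1$, $e$ and $|e|$ to the functions
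$$1,\qquad1_{B(z,r)},\qquad K(d(z,\cdot)/r),\qquad1_{\{r-2\eta<d(z,\cdot)\le r+2\eta\}},$$
where $z\in\mathcal N$ and $r\le\varepsilon_0$ is a positive multiple of $\eta$.

(a) *Bandwidth and denominator.* For $\chi\in S$ and $4\eta\le r\le\varepsilon_0/2$, enclose $B(\chi,r)$ between two balls of this family. This gives
$$cn\phi(r/2)-C\log n\le\#\{i:\mathbf X_i\in B(\chi,r)\}\le Cn\phi(2r)+C\log n.$$
Write $h=h_k$, and note that $h\ge ck/n$ by (A2). For large $\kappa$, regular variation now yields $ch\le H_k(\chi)\le Ch$. Since $K\ge K(0)/2$ near zero, the same bounds show, after increasing $\kappa$, that the denominator of (2.1) is at least $ck$. By (A3), the weighted average of $m(\mathbf X_i)-m(\chi)$ is $O(h^b)$.

(b) *Noise.* Choose $z\in\mathcal N$ within $\eta$ of $\chi$, and a grid radius $r$ within $\eta$ of $H_k(\chi)$. By (4.8),
$$\Big|\sum_ie_iK(d(z,\mathbf X_i)/r)\Big|\le C\sqrt{k\log n}.$$
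Write $K=K_0+K(1)1_{[0,1]}$, where $K_0$ is Lipschitz on $[0,\infty)$. Replacing $(z,r)$ by $(\chi,H_k(\chi))$ changes each $K_0$ weight by at most $C\eta/h\le C/n$. As $\sum|e_i|\le Cn$, the total change is $O(1)$.

The indicator can change only on the shell $r-2\eta<d(z,\cdot)\le r+2\eta$. By (A1) and (A2), this shell has probability at most $C(\eta+h^ak/n)$. By (4.8), the sum of the $|e_i|$ over it is at most $C(kh^a+\log n)$. Multiplying this by $K(1)$, adding the other contributions and dividing by $ck$ completes the proof. □

### 4.4. Proof of Theorem 2(ii)

(a) *The case $kh_k^{2a}\ge\kappa\log n$.* It suffices to obtain the lower bound $ch_k^a$. Put $u=k/(2n)$ and $\ell=c_*u^{1+\tau}$, so that
$$n\ell=\tfrac12c_*kh_k^a\ge\tfrac12c_*\sqrt{\kappa k\log n}.$$
For large $\kappa$ we have $u+\ell<w_2$. By (4.3), there is $q\in\{1,2\}$ such that $D_q$ is constant on $J=[u-\ell,u+\ell]$.

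Let $V_i=|U_i-o_q|$, which has density $2$ on $[0,1/2]$. For large $\kappa$, (4.8) gives w.h.p., for all these $k$ and for $y=0,1$,
$$\#\{V_i<u-\ell\}\le k-n\ell,\qquad\#\{V_i\le u+\ell\}\ge k+n\ell,\qquad\#\{V_i\in J,\ Y_i=y\}\ge n\ell/2.$$

Consider the tied group $I=\{i:D_q(V_i)=D_q(u)\}$. Let $N_0$ and $N_1$ be its numbers of zeros and ones, and let $r$ be the number of its members needed to complete the $k$ nearest neighbours of $\Gamma(o_q)$. Depending on the order chosen within $I$, the number of ones among its first $r$ members ranges from $(r-N_0)_+$ to $\min(r,N_1)$. The difference between these extremes is
$$\min(r,\,|I|-r,\,N_0,\,N_1)\ge n\ell/2.$$

By Lemma 5, each extreme order is realized along a sequence of tie-free points of $S$ tending to $\Gamma(o_q)$. Along both sequences, the weights of the $r$ selected members of $I$ tend to $K(1)$, and the weights of the closer observations have the same limits. The denominators therefore have a common limit, which is at most $kK(0)$. So the two limits of $\widehat m_k$ differ by at least
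$$\frac{K(1)\,n\ell}{2K(0)\,k}\ge ch_k^a.$$
Since $m$ has the same limit along both sequences, $\mathcal E(\widehat m_k,m)$ is at least half this amount.

(b) *The case $kh_k^{2a}<\kappa\log n$.* It suffices to obtain the lower bound $c\sqrt{\log n/k}$. For large $n$ we have $k/n\le n^{-3\zeta}$, where $\zeta=1/(4+8\tau)$.

Take $\lceil n^\zeta\rceil$ equally spaced points of $\mathbb T$, none of them a centre. Their images under $\Gamma$ are almost surely tie-free. W.h.p., each has at least $n^{1-3\zeta}$ observations within arc distance $n^{-2\zeta}$. By (4.5), its $k$ nearest neighbours then lie within arc distance $4n^{-2\zeta}$. These sets of neighbours are disjoint, so the estimates at these points are independent given the design.

Condition on the design and fix one such point. Put $x=\sqrt{\zeta\log n/(12k)}$, which is at most $1/4$. Suppose that the conditional bias is nonnegative; the other case is symmetric. Raise the success probabilities of the $k$ neighbours by $x$. Under this new law, $\widehat m_k-m$ has mean at least $x$. Its variance is at most $C/k$, because the normalized weights are at most $K(0)/(kK(1))$. For large $n$ it therefore exceeds $x/2$ with probability at least $1/2$.

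The likelihood ratio has second moment at most $(1+6x^2)^k\le n^{\zeta/2}$. By the Cauchy–Schwarz inequality, the same event has probability at least $n^{-\zeta/2}/4$ under the original law. The probability that all the absolute errors are at most $x/2$ is thus at most $\exp(-n^{\zeta/2}/4)$. A union bound over $k$ finishes the proof. □

### 4.5. Proof of Theorem 2(iii)

We show that a narrow bump cannot be distinguished from a constant, and that a rank rule cannot distinguish the narrow bump from a wide one belonging to $\mathcal M_b$.

(a) *The alternatives.* Put $\beta=b/\alpha\le1$ and $\mu=\min(\tau,\beta)$. Let $v=(\log n/n)^{1/(1+2\mu)}$ if $a>0$, and $v=1/n$ if $a=0$. For a small constant $c_0\le c_*/16$, set
$$\Delta=c_0v^\mu=c_0r_n(a\wedge b),\qquad z=\max\{v,(4\Delta)^{1/\beta}\}.$$

We choose $M$ so that $4z<w_{M+1}$ for large $n$. If $a>0$, then eventually $z\le n^{-\zeta}$ for some $\zeta>0$ independent of $c_0$, and we take $M=\lfloor n^{\zeta/3}\rfloor$. If $a=0$, we take $M=1$ and $c_0$ small enough.

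Let $G$ interpolate linearly between $(0,1)$, $(1,1)$, $(2,-1)$ and $(4,0)$, and vanish beyond $4$. Then $|G|\le1$, $G$ is $2$-Lipschitz, and $\int G=0$. Identifying $t$ with $\Gamma(t)$, define
$$m_0=\tfrac12,\qquad m_1(t)=\tfrac12+\Delta G\Big(\frac{|t-o_1|}{z}\Big),\qquad m_q(t)=\tfrac12+\Delta G\Big(\frac{|t-o_q|}{v}\Big)\quad(2\le q\le M+1).$$
Write $P_q$ for the law of the sample under $m_q$. Both $m_0$ and $m_1$ belong to $\mathcal M_b$, because (4.5) gives
$$|m_1(s)-m_1(t)|\le2\Delta(|s-t|/z)^\beta\le\tfrac12|s-t|^\beta\le d(\Gamma(s),\Gamma(t))^b.$$
The other $m_q$ are auxiliary and need not belong to the class.

(b) *Narrow bumps are undetectable.* This is the usual second moment argument (see Tsybakov (2009)). The narrow bumps have disjoint supports, and $\int(m_q-m_0)^2\le8v\Delta^2$. So the likelihood ratio of $\overline P=M^{-1}\sum_{q=2}^{M+1}P_q$ with respect to $P_0$ has variance at most
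$$M^{-1}\{\exp(32nv\Delta^2)-1\}.$$
Here $nv\Delta^2$ equals $c_0^2\log n$ if $a>0$, and $c_0^2$ if $a=0$. For small $c_0$ and large $n$ the variance is at most $1/9$. Thus
$$|\overline P(A)-P_0(A)|\le1/3\quad\text{for every event }A.\tag{4.9}$$

(c) *A coupling that preserves the responses.* Fix $2\le q\le M+1$. For $y\in\{0,1\}$ and $0\le u\le1/2$, put
$$F_y(u)=u+2(2y-1)\Delta\int_0^uG(x/v)\,dx,$$
and define $\widetilde F_y$ in the same way with $z$ in place of $v$. Then
$$F_y(u)=P_q(|U-o_q|\le u,\ Y=y),\qquad\widetilde F_y(u)=P_1(|U-o_1|\le u,\ Y=y).$$
The two functions agree on $[0,v]$ and on $[4z,1/2]$. They differ by at most $4\Delta u$, and their slopes are at least $1/2$.

Draw a sample $(U_i,Y_i)$ from $P_q$. With independent fair signs, set
$$V_i=|U_i-o_q|,\qquad\widetilde V_i=\widetilde F_{Y_i}^{-1}(F_{Y_i}(V_i)),\qquad\widetilde U_i=o_1\pm\widetilde V_i.$$
The sample $(\widetilde U_i,Y_i)$ has law $P_1$ and the same responses. We have $\widetilde V_i=V_i$ unless both lie in $(v,4z)$, and always $|\widetilde V_i-V_i|\le8\Delta V_i$.

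If $\tau\ge\beta$, then $z=v$ and $\widetilde V_i=V_i$ for all $i$. Otherwise $\Delta=c_0v^\tau$. In either case,
$$|\widetilde V_i-V_i|\le\tfrac12c_*V_i^{1+\tau}.\tag{4.10}$$

(d) *The two samples admit a common ordering.* Suppose that, for some $i$ and $l$,
$$D_q(V_i)<D_q(V_l)\quad\text{and}\quad D_1(\widetilde V_l)<D_1(\widetilde V_i).$$
Then $V_i<V_l$ and $\widetilde V_l<\widetilde V_i$. This inversion forces all four numbers below $4z$, where $D_q=R_2$ and $D_1=R_1$.

Put $u=V_l$ and $x=c_*u^{1+\tau}/2$. By (4.10),
$$u-x\le\widetilde V_l<\widetilde V_i\le u+x,\qquad u-2x\le V_i<u.$$
Both $R_1$ and $R_2$ would therefore vary on $[u-2x,u+2x]$, contradicting (4.3).

It follows that sorting the indices by $D_q(V_i)+D_1(\widetilde V_i)$ makes both summands nondecreasing. By Lemma 5, almost surely, this order is realized in the first sample at tie-free points arbitrarily close to $\Gamma(o_q)$. It is also realized in the second sample at tie-free points arbitrarily close to $\Gamma(o_1)$. The ordered responses coincide, so any rank rule returns the same value at all these points.

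(e) *Conclusion.* For $j=0,1$, let $A_j=\{\mathcal E(\widehat m_T,m_j)<\Delta/2\}$. If the first sample lies in $A_0$, the common value is less than $1/2+\Delta/2$. If the second lies in $A_1$, it is greater than $1/2+\Delta/2$, since $m_1$ is continuous and $m_1(o_1)=1/2+\Delta$. Hence $P_q(A_0)+P_1(A_1)\le1$.

Averaging over $q$ and using (4.9), we obtain
$$P_0(A_0^c)+P_1(A_1^c)\ge2/3.$$
This proves (iii) with $c=c_0/2$. □

## 5. Consequences and possible extensions

*Deterministic bandwidths.* Take $a=0$, $m\equiv1/2$ and the box kernel. Replace $H_k(\chi)$ by $\sqrt{R_1(u_n)}$, where $u_n\to0$ lies in a flat piece of $R_1$ and $nu_n/\log n\to\infty$. The sphere of this radius around $\Gamma(o_1)$ carries at least a fixed fraction of the mass of the ball. By choosing the signs of $\Psi$ in (4.7), we can make a nearby ball contain any prescribed subset of the observations on that sphere. Admitting $r$ ones rather than $r$ zeros, with $r\asymp nu_n$, changes the estimate by an amount bounded away from zero. So two-sided small ball bounds and logarithmic entropy do not ensure uniform consistency of the box kernel, even with a nonrandom bandwidth.

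*Evaluation at the sample points.* Assume (A1)–(A5) and $P(\mathbf X\in S)=1$. By Section 4.3(a), the normalized weights are at most $C/k$. Bernstein's inequality, conditional on the design, then gives w.h.p.
$$\max_i|\widehat m_k(\mathbf X_i)-m(\mathbf X_i)|\le C\big(h_k^b+\sqrt{\log n/k}\big)$$
in the range of Theorem 1, whatever the value of $K(1)$. Two-stage procedures that use only these fitted values are therefore unaffected by the remainder. By (A3), the same bound holds uniformly on $S$ if one predicts at $\chi$ by the fitted value at its nearest observation, a device studied by Xue and Kpotufe (2018). This estimate is not a rank rule, since it sorts the data around a second point.

*Open questions.* Lemma 4 requires $\gamma<1$, and we do not know the optimal rate of rank rules in Hilbert space when $1\le\alpha\le2$. Our results also do not cover exponentially small ball probabilities, such as those of infinite-dimensional Gaussian processes.
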